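\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,framed,mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\norm}[1]{\lvert#1\rvert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\fopt}{f_{\mathrm{opt}}}
\newcommand{\DFOCM}{$\text{DFO}_\eps\text{CM}$}
\DeclareMathOperator*{\amin}{argmin}

\title{A One-Iterate Proof of the\\ Derivative-Free CoMirror Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Hare and Moursi proved an $O(1/\sqrt n)$ efficiency estimate for a
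derivative-free $\eps$-comirror algorithm applied to the convex problem
$\min\{f(x):g(x)\le0,\ x\in X\}$. We give a short, self-contained proof. The
pigeonhole principle supplies an iteration at which the Bregman distance to a
solution drops by at most $O(1/n)$, and the estimate is read off from that
iteration alone. No sums of step lengths are formed, and no bound on the norms
of the approximate subgradients is needed. The argument covers every $n\ge1$
and gives a smaller constant.
\end{abstract}

\section{Introduction}

This note concerns the convex program
\begin{equation}\label{P}
(P):\quad \min\{f(x): g(x)\le 0,\ x\in X\},
\end{equation}
in which $X\subseteq\RR^m$ is compact and convex, and the convex functions $f$
and $g$ are maxima of smooth pieces of which only values can be computed. When
subgradients are available, one can follow Polyak \cite{Pol} and step along a
negative subgradient of $f$ or of $g$, according to whether the current point
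passes a feasibility test. The $\eps$-comirror algorithm of Beck, Ben-Tal,
Guttmann-Beck and Tetruashvili \cite{BBGT} does this with mirror-descent steps
\cite{NY,BT}. Bauschke, Hare and Moursi \cite{BHM} replaced the subgradients by
gradients of linear interpolation models. Their main result
\cite[Theorem~4.3]{BHM} says that the $O(1/\sqrt n)$ estimate survives this
replacement. Our purpose is to prove that theorem more simply.

The proof in \cite{BHM}, modelled on \cite{BBGT}, adds up the mirror-descent
inequalities for $\lfloor n/2\rfloor\le k\le n$ and divides by the sum of the
step lengths. It then needs a bound on all the approximate subgradients, an
upper estimate for $\sum 1/k$, and a lower estimate for $\sum1/\sqrt k$.
Nesterov \cite[Section~5]{Nes23} analyzes a different switching method by
summing over a final window, whose length is determined by a sum of squared
steps. Another approach reweights the inequalities, sums by parts and estimates
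the resulting power sums \cite{NL,ASAA}. Such estimates are avoided in
\cite{BDGST,Sto} by tying the step lengths to a target accuracy, but this
changes the algorithm.

We keep the algorithm and change the argument in two places. First, we choose
the iterate \emph{before} using any property of the method. The Bregman
distance to a solution stays in a bounded interval, so at some iteration in the
second half of the run it drops by at most $O(1/n)$. The mirror-descent
inequality is used once, at that iteration, and there is no series to estimate.
Second, we use only the direction of the approximate subgradient, so its norm
never has to be bounded. For this we adapt Nesterov's device of measuring the
distance from a solution to a cutting hyperplane \cite[Lemma~3.2.1]{Nes04}; a
version for inexact subgradients is due to Stonyakin \cite[Lemma~1.1]{Sto}.
The idea of discarding the first half of the run comes from the proofs cited
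above, and our three auxiliary lemmas are standard. What we contribute is the
reduction of the theorem to a single iteration.

Section~\ref{s:2} proves the auxiliary lemmas from the definitions.
Section~\ref{s:3} fixes the assumptions and bounds the error of an approximate
subgradient. Section~\ref{s:4} recalls the algorithm and proves the estimate
(Theorem~\ref{t:conv}), and Section~\ref{s:5} concludes. Numbered references to
\cite{BHM} are to the version of October 2012.

\section{Auxiliary Results}\label{s:2}

Let $O\subseteq\RR^m$ be open and convex, and let $X\subseteq O$ be nonempty,
compact and convex. We write $\norm{\cdot}$ for the Euclidean norm of a vector
and the spectral norm of a matrix, and $B(x;\Delta)$ for a closed ball. For a
convex $h\colon O\to\RR$, the relation $e\in\partial h(x)$ means that
$h(x)-h(u)\le\innp{e,x-u}$ for all $u\in O$.

\subsection*{Smooth Minorants}

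In place of a formula for the subdifferential of a maximum, we need only the
following familiar fact (compare \cite[Propositions~8.5 and~8.12]{RW}).

\begin{lem}\label{l:touch}
Let $h\colon O\to\RR$ be convex and let $\varphi$ be differentiable at
$x\in O$. If $\varphi\le h$ near $x$ and $\varphi(x)=h(x)$, then
$\nabla\varphi(x)\in\partial h(x)$.
\end{lem}

\begin{proof}
For $u\in O$ and small $s>0$,
\[
h(u)-h(x)\ge\frac{h(x+s(u-x))-h(x)}{s}\ge\frac{\varphi(x+s(u-x))-\varphi(x)}{s}.
\]
The last quotient tends to $\innp{\nabla\varphi(x),u-x}$ as $s\downarrow0$.
\end{proof}

\subsection*{Linear Interpolation}

\begin{defn}
A tuple $Y=(y_0,\dots,y_m)$ of points of $\RR^m$ is \emph{poised} if the matrix
$L$ with rows $y_1-y_0,\dots,y_m-y_0$ is invertible. In that case we put
\[
\Delta(Y)=\max_i\norm{y_i-y_0},\qquad \hat L(Y)=L/\Delta(Y),\qquad
\nabla_Y\varphi=L^{-1}\big(\varphi(y_i)-\varphi(y_0)\big)_{i=1}^m .
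\]
Thus $\nabla_Y\varphi$ is the gradient of the affine function that agrees with
$\varphi$ on $Y$.
\end{defn}

The usual interpolation bound \cite[Theorem~2.11]{CSV} is needed only at the
centre $y_0$.

\begin{lem}\label{l:interp}
Let $Y$ be poised. Let $\varphi$ be $\CC^1$ near the segments $[y_0,y_i]$, with
$\nabla\varphi$ being $K$-Lipschitz on each of them. Then
\[
\norm{\nabla_Y\varphi-\nabla\varphi(y_0)}
\le\tfrac12\sqrt m\,K\,\norm{\hat L(Y)^{-1}}\,\Delta(Y).
\]
\end{lem}

\begin{proof}
The $i$th entry of $L(\nabla_Y\varphi-\nabla\varphi(y_0))$ is the Taylor
remainder $\varphi(y_i)-\varphi(y_0)-\innp{\nabla\varphi(y_0),y_i-y_0}$, which
has modulus at most $\frac12K\Delta(Y)^2$. So this vector has norm at most
$\frac12\sqrt m\,K\Delta(Y)^2$. Now apply $L^{-1}$, whose norm is
$\norm{\hat L(Y)^{-1}}/\Delta(Y)$.
\end{proof}

\subsection*{The Bregman Distance}

Fix a differentiable $\om\colon O\to\RR$ that is strongly convex with parameter
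$\alpha>0$, that is,
\[
\om(x+s(u-x))-\om(x)\le s\big(\om(u)-\om(x)\big)-\tfrac\alpha2s(1-s)\norm{u-x}^2
\qquad(u,x\in O,\ 0\le s\le1).
\]
Dividing by $s$ and letting $s\downarrow0$ shows that the \emph{Bregman
distance} satisfies
\begin{equation}\label{e:strong}
D(u,x):=\om(u)-\om(x)-\innp{\nabla\om(x),u-x}\ge\tfrac\alpha2\norm{u-x}^2 .
\end{equation}
Next is the basic inequality of mirror descent \cite{BT}. The equality in its
proof is the three-point identity of \cite{CT}.

\begin{lem}\label{l:step}
Let $x,u\in X$ and $p\in\RR^m$, and let $x^+$ minimize
$\innp{p-\nabla\om(x),\cdot}+\om$ over $X$. Then
\[
\innp{p,x-u}\le D(u,x)-D(u,x^+)+\frac{\norm{p}^2}{2\alpha}.
\]
\end{lem}

\begin{proof}
First-order optimality of $x^+$ and the definition of $D$ give
\[
\innp{p,x^+-u}\le\innp{\nabla\om(x^+)-\nabla\om(x),u-x^+}
=D(u,x)-D(u,x^+)-D(x^+,x).
\]
To this add
$\innp{p,x-x^+}\le\frac{\norm{p}^2}{2\alpha}+\frac\alpha2\norm{x-x^+}^2
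\le\frac{\norm{p}^2}{2\alpha}+D(x^+,x)$.
\end{proof}

\section{Assumptions and Approximate Subgradients}\label{s:3}

We work under the four assumptions of \cite{BHM}.
\begin{description}
\setlength{\itemsep}{-2pt}
\item[A1] The functions $f,g\colon O\to\RR$ are convex, and hence continuous.
\item[A2] The compact convex set $X\subseteq O$ has more than one point.
\item[A3] On an open set $O'$ with $X\subseteq O'\subseteq O$ we are given
lower-$\CC^2$ representations $f=\max_{\tau\in T_f}f_\tau$ and
$g=\max_{\tau\in T_g}g_\tau$. That is, the index sets are compact, and the
pieces and their first two derivatives are jointly continuous in $(\tau,x)$.
\item[A4] Problem $(P)$ has a solution. Its optimal value is denoted by $\fopt$.
\end{description}
Put
\[
\kappa_1=\sup\{\norm{e}: e\in\partial f(X)\cup\partial g(X)\},\qquad
\Theta=\sup_{u,x\in X}D(u,x),\qquad
\Omega=\max_{u,x\in X}\norm{u-x}.
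\]
These numbers are finite. Indeed, take $\delta>0$ with
$X+B(0;\delta)\subseteq O$, and let $h\in\{f,g,\om\}$. A nonzero subgradient
$e$ of $h$ at $x\in X$ satisfies
$\delta\norm{e}\le h(x+\delta e/\norm{e})-h(x)$, and $h$ is bounded on the
compact set $X+B(0;\delta)$. By \eqref{e:strong} and {\bf A2},
\begin{equation}\label{e:diam}
0<\Omega\le\sqrt{2\Theta/\alpha}.
\end{equation}

The remaining constant, $K\ge0$, is a Lipschitz constant for the gradients of
the pieces where they are sampled. To be precise, call a poised tuple $Y$
\emph{admissible} if $y_0\in X$, the segments $[y_0,y_i]$ lie in $O'$, and all
$\nabla f_\tau$ and $\nabla g_\tau$ are $K$-Lipschitz on each segment. This
includes the setting of \cite[Corollary~3.4]{BHM}, which supplies the constant
$K$ of \cite[Theorem~4.3]{BHM} and is applied to every tuple in its proof.
There $B(y_0;\Delta(Y))\subseteq X$ and $K$ bounds the Hessians of all pieces
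on $X$, so $Y$ is admissible by the mean value theorem.

Let $h\in\{f,g\}$. An \emph{approximate subgradient of $h$ over $Y$} is a
finite convex combination $E=\sum_j\lambda_j\nabla_Yh_{\tau_j}$ in which every
piece is active at the centre: $h_{\tau_j}(y_0)=h(y_0)$.

\begin{cor}\label{c:err}
If $Y$ is admissible and $E$ is an approximate subgradient of $h$ over $Y$,
then some $e\in\partial h(y_0)$ satisfies
$\norm{e-E}\le\frac12\sqrt m\,K\,\norm{\hat L(Y)^{-1}}\,\Delta(Y)$.
\end{cor}

\begin{proof}
Let $\varphi=\sum_j\lambda_jh_{\tau_j}$. Then $E=\nabla_Y\varphi$, and
$\varphi\le h$ on $O'$ with equality at $y_0$. By Lemmas~\ref{l:touch}
and~\ref{l:interp} we may take $e=\nabla\varphi(y_0)$.
\end{proof}

\section{Algorithm and Discussion}\label{s:4}

Here is the method of \cite{BHM}, with the starting point labelled $x_1$.

\begin{framed}
\noindent\textbf{The derivative-free $\eps$-comirror algorithm (\DFOCM)}
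\begin{description}
\item[Initialization] Fix $x_1\in X$, $\eps>0$ and $M>0$.
\item[General step] For $k=1,2,\dots$:
\begin{itemize}
\item Choose an admissible tuple $Y_k$ with centre $y_0=x_k$ such that
\begin{equation}\label{e:sample}
\Delta(Y_k)\le1/\sqrt{k+1}\qquad\text{and}\qquad\norm{\hat L(Y_k)^{-1}}\le M.
\end{equation}
\item Let $E_k$ be an approximate subgradient over $Y_k$, of $f$ if
$g(x_k)\le\eps$ and of $g$ otherwise.
\item With $t_k=\sqrt{\Theta\alpha}/(\norm{E_k}\sqrt k)$, put
\begin{equation}\label{e:update}
x_{k+1}=\amin_{x\in X}\big\{\innp{t_kE_k-\nabla\om(x_k),x}+\om(x)\big\}.
\end{equation}
\end{itemize}
\end{description}
\end{framed}

\begin{rem}\label{r:alg}~
\begin{enumerate}[(i)]
\item The update depends only on the direction $w_k=E_k/\norm{E_k}$, because
$t_kE_k=\sqrt{\Theta\alpha/k}\;w_k$. When $E_k=0$, the step is left undefined
in \cite{BHM}. One may resample, or simply set $w_k=0$ and $t_kE_k=0$; our
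proof covers both choices.

\item The algorithm box in \cite{BHM} does not repeat the condition
$B(y_0;\Delta(Y))\subseteq X$ on which the analysis there relies. We have
weakened this condition to admissibility. It cannot just be dropped while $K$
is still computed on $X$. For example, take $O'=O=\RR$, $X=[0,\frac1{10}]$,
$\om(x)=x^2/2$, $\alpha=\eps=M=1$, and the one-piece functions $g\equiv-1$ and
$f(x)=-x+10^4\max\{x-\frac1{10},0\}^3$. On $X$ we get $K=0$, so the constant
in \eqref{e:C} below is $C<\frac12$. Start at $x_1=0$ and use $Y_k=(0,\frac16)$
for $k\le25$. Then $E_k>0$, the iterates stay at $0$, and for $n=25$ the left
side of \eqref{e:main} equals $\frac1{10}>C/\sqrt{25}$.
\end{enumerate}
\end{rem}

\subsection{Convergence Analysis}

The following lemma selects the one iteration that we shall examine.

\begin{lem}\label{l:key}
Let $(x_k)$ be generated by \DFOCM, let $u\in X$, and let $n\ge1$. There is an
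integer $k$ with $n/2<k\le n$ such that
\[
\innp{w_k,x_k-u}\le3\sqrt{\frac{\Theta}{\alpha n}}.
\]
\end{lem}

\begin{proof}
There are at least $n/2$ integers $k$ with $n/2<k\le n$. The corresponding
drops $D(u,x_k)-D(u,x_{k+1})$ total at most $\Theta$, because $0\le D\le\Theta$
on $X\times X$. Choose a $k$ whose drop is at most $2\Theta/n$.
Lemma~\ref{l:step} with $p=\sqrt{\Theta\alpha/k}\;w_k$ gives
\[
\sqrt{\frac{\Theta\alpha}{k}}\,\innp{w_k,x_k-u}
\le\frac{2\Theta}{n}+\frac{\Theta}{2k}\le\frac{3\Theta}{n},
\]
and the claim follows from $k\le n$.
\end{proof}

Let $I_n^\eps=\{k\in\{1,\dots,n\}:g(x_k)\le\eps\}$, and read a minimum over the
empty set as $+\infty$. For $n\ge4$, the inequality between the outer terms of
\eqref{e:main} is \cite[Theorem~4.3]{BHM}.

\begin{thm}\label{t:conv}
Assume {\bf A1}--{\bf A4}, and let $(x_k)$ be generated by \DFOCM. For all
$n\ge1$,
\begin{equation}\label{e:main}
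\min\Big\{\min_{k\in I_n^\eps}\big(f(x_k)-\fopt\big),\ \eps\Big\}
\le\big(3\kappa_1+\sqrt m\,KM\big)\sqrt{\frac{\Theta}{\alpha n}}
\le\frac{C}{\sqrt n},
\end{equation}
where $\kappa_2=K(1+\sqrt m\,M/2)$ and
\begin{equation}\label{e:C}
C=2\sqrt{\frac\Theta\alpha}\,\max\{\kappa_1,\kappa_2\}\,
\frac{1+\ln2}{2-\sqrt2}+\kappa_2\,\Omega .
\end{equation}
\end{thm}

\begin{proof}
Let $u$ solve $(P)$ and take $k$ from Lemma~\ref{l:key}. Put $h=f$ if
$k\in I_n^\eps$ and $h=g$ otherwise. In the first case
$h(x_k)-h(u)=f(x_k)-\fopt$. In the second, $h(x_k)-h(u)>\eps$ because
$g(u)\le0$. So the left side of \eqref{e:main} is at most $h(x_k)-h(u)$.

Since $k>n/2$, Corollary~\ref{c:err} and \eqref{e:sample} provide
$e\in\partial h(x_k)$ with $\norm{e-E_k}\le\frac12\sqrt m\,KM\sqrt{2/n}$. Write
\[
x_k-u=\rho w_k+q,\qquad\text{where}\quad\rho=\max\{0,\innp{w_k,x_k-u}\}.
\]
If $\rho>0$, then $q$ is the component of $x_k-u$ orthogonal to $E_k$. If
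$\rho=0$, then $q=x_k-u$. In both cases $\innp{E_k,q}\le0$ and
$\norm{q}\le\Omega$. Hence, by Lemma~\ref{l:key} and \eqref{e:diam},
\begin{align*}
h(x_k)-h(u)\le\innp{e,x_k-u}
&\le\rho\innp{e,w_k}+\innp{e-E_k,q}\\
&\le3\kappa_1\sqrt{\frac{\Theta}{\alpha n}}
+\frac{\sqrt m\,KM}{2}\sqrt{\frac2n}\sqrt{\frac{2\Theta}{\alpha}}.
\end{align*}
This is the first inequality in \eqref{e:main}. The second holds because
$3\kappa_1+\sqrt m\,KM\le5\max\{\kappa_1,\kappa_2\}$ and
$2(1+\ln2)/(2-\sqrt2)=5.78\ldots>5$.
\end{proof}

\begin{rem}
The constant \eqref{e:C} is the one stated in \cite{BHM}. The proof given there
ends with $\sqrt2\,\kappa_2\Omega$ in place of the term $\kappa_2\Omega$.
Theorem~\ref{t:conv} confirms the stated constant, and its proof shows that
this term can be omitted altogether.
\end{rem}

\section{Conclusion}\label{s:5}

The efficiency estimate for \DFOCM\ follows from one mirror-descent inequality
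and one interpolation bound, both applied at an iteration chosen by the
pigeonhole principle. All that is used about the other iterations is that they
stay in $X$. The lower-$\CC^2$ structure enters only through the existence of a
smooth function, with $K$-Lipschitz gradient along the sampling segments, that
touches $f$ or $g$ from below at the current point. The same proof therefore
applies to any oracle that returns the values of such a minorant.

\end{document}
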